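# GLOBAL CONVERGENCE OF GRADIENT DESCENT FOR THE MAXIMUM CORRENTROPY CRITERION DEPENDS ON THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether kernel gradient descent for the maximum correntropy criterion (MCC) finds the global optimum when the scaling parameter is fixed and outliers create spurious local optima. The answer depends on the kernel. For inverse multiquadric kernels with a slowly shrinking bandwidth, the projected last iterate is consistent at every scale, provided that the initial function agrees with the target at one point. The same holds for the fixed kernel $2xx'/(x+x')$. No moment, symmetry or unimodality condition is imposed on the noise. For the Laplace kernel and the kernel $\min(x,x')$, the conclusion is false: we give a distribution, covered by the positive results, on which the population iteration is trapped forever. The convergence proof combines variations of the input variable with a summed estimate for the norms of the iterates.

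## 1. Introduction

Correntropy [12] measures the similarity of two random variables through a Gaussian window, and the maximum correntropy criterion (MCC) fits a model by making this similarity large. Residuals much wider than the window have almost no influence, which makes MCC attractive for data with outliers.

We consider the model
$$Y=f_\rho(X)+e$$
and a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from the law $\rho$ of $(X,Y)$. With a scaling parameter $\sigma>0$, MCC amounts to minimizing
$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi(f(x_i)-y_i),\qquad \phi(u)=\sigma^2\Big(1-\exp\Big\{-\frac{u^2}{2\sigma^2}\Big\}\Big).$$
Hu [10] studied gradient descent for this problem in a reproducing kernel Hilbert space (RKHS) and obtained nearly optimal rates for the projected last iterate. There $\sigma$ grows like a power of the iteration number, so the loss is almost quadratic along the trajectory. The kernel matters only through its capacity and its approximation error.

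In this paper $\sigma$ is fixed. The conditional risk at a point $x$ may then have several wells, one for the clean data and others for clusters of outliers. A function lying in the correct well on part of the domain and in a wrong well elsewhere is a stationary point of the risk, and a rich RKHS can approximate such patchworks. This leads to our question.

> *Does gradient descent settle on a patchwork of wells, and does the choice of kernel matter?*

We show that with suitable analytic kernels the correct well spreads from a single point over the whole domain (Theorems 1 and 2). With two standard rough kernels it can fail to spread, even when it initially occupies almost half of the domain (Theorem 3).

Section 2 states these results, and Section 3 relates them to earlier work. The proofs are in Section 4, apart from a standard concentration estimate given in the Appendix.

## 2. Preliminaries and main results

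Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let the marginal $\rho_X$ have a bounded density $p$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with $K(x,x)\le1$ and RKHS $\mathcal H_K$, so that $\|f\|_\infty\le\|f\|_K$. The loss satisfies
$$0\le\phi\le\sigma^2,\qquad|\phi'|\le\sigma,\qquad|\phi''|\le1 .$$

**Definition 1.** Fix a step size $0<\eta\le1$. Gradient descent for MCC is given by $f_1=0$ and
$$f_{t+1}=f_t-\eta G_t,\qquad G_t=\nabla\mathcal E_{\mathbf z}(f_t)=\frac1m\sum_{i=1}^m\phi'(f_t(x_i)-y_i)K_{x_i}.\tag{2.1}$$
The *population iteration* uses $\mathcal E(f)=\int\phi(f(x)-y)\,d\rho$ in place of $\mathcal E_{\mathbf z}$.

As in [10], $\hat f$ denotes the pointwise projection of $f$ onto $[-B,B]$, where $B\ge\|f_\rho\|_\infty$. The excess risk is
$$\mathcal R(f)=\mathcal E(f)-\mathcal E(f_\rho)=\int_{\mathcal X}w\big(x,f(x)-f_\rho(x)\big)\,dx,$$
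where
$$w(x,u)=p(x)\,\mathbb E[\phi(u-e)-\phi(e)\mid X=x].$$

**Assumption 1.** The function $w$ is $C^1$, $w(x,u)>0$ for $u\neq0$, and $|\nabla_xw|\le Lw$ for some $L\ge0$.

Positivity says that $f_\rho$ is the global maximizer of correntropy. The last condition limits how the design and the noise vary with $x$. The number and the depth of the other wells are unrestricted.

**Example 1.** Let $p$ be positive and $C^1$. Assumption 1 holds in each of the following cases.

(a) The noise is independent of $X$, and the density of $e+\sigma Z$ has its unique global maximum at $0$. Here $Z$ is an independent standard normal variable.

(b) Given $X=x$, the noise has law $(1-\vartheta(x))\delta_0+\vartheta(x)Q$, where $Q$ is any symmetric law and $\vartheta:\mathcal X\to[0,\frac12)$ is $C^1$.

**Assumption 2.** The target $f_\rho$ is Lipschitz, and $f_\rho(x_0)=0$ for some $x_0\in\mathcal X$.

So $f_1$ is correct at one point, which need not be known. This can be arranged by subtracting from the outputs any number in the range of $f_\rho$. Some such condition is necessary: if $u_*$ is the bottom of a wrong well in Example 1(a) and $f_\rho\equiv-u_*$, then the population iteration never moves, whatever the kernel.

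**Assumption 3.** For a bandwidth $0<h\le1$,
$$K(x,x')=\int_{\mathbb R^d}\mathrm e^{i\xi\cdot(x-x')/h}q(\xi)\,d\xi .$$
Here $q$ is a positive even probability density, $\log q$ is Lipschitz, and $q(\xi)\le C_q\mathrm e^{-c_q|\xi|}$ with $c_q>0$.

This covers the inverse multiquadrics $(1+|x-x'|^2/h^2)^{-\mu-d/2}$ with $\mu\ge\frac12$, including the Cauchy kernel when $d=1$. For these kernels $q(\xi)\propto|\xi|^\mu\mathsf K_\mu(|\xi|)$, where $\mathsf K_\mu$ is the modified Bessel function [19, Theorem 6.13]. The radial derivative of $\log q$ is $-\mathsf K_{\mu-1}/\mathsf K_\mu\in[-1,0]$.

**Theorem 1.** *Fix any $\sigma>0$ and let Assumptions 1–3 hold. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $h,T,m,\delta$, such that for $16\le T\le m$ and $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R(f_{T+1})+\|\hat f_{T+1}-f_\rho\|_\rho^2\le\varepsilon+C_\varepsilon\Big(h+\frac1{h\log\log T}+\sqrt{\frac Tm}\Big)\log\frac4\delta .$$
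*In particular, the left side tends to $0$ in probability if $h\to0$, $h\log\log T\to\infty$ and $T/m\to0$.*

Global convergence is also possible with a kernel that does not change with $m$.

**Theorem 2.** *Let $\mathcal X=[0,1]$ and $K(x,x')=2xx'/(x+x')$, with $K(0,0)=0$. Fix any $\sigma>0$ and let Assumptions 1 and 2 hold with $x_0=0$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that for $16\le T\le m$ and $0<\delta<1$, with confidence at least $1-\delta$,*
$$\mathcal R(f_{T+1})+\|\hat f_{T+1}-f_\rho\|_\rho^2\le\varepsilon+C_\varepsilon\Big(\frac1{\log\log T}+\sqrt{\frac Tm}\Big)\log\frac4\delta .$$
*Hence the algorithm is consistent for every choice $T=T(m)\to\infty$ with $T=o(m)$.*

The kernel of Theorem 2 lies pointwise between $\min(x,x')$ and $2\min(x,x')$. Nevertheless, the kernel $\min(x,x')$ behaves in the opposite way.

**Theorem 3.** *Let $\mathcal X=[0,1]$ and $\sigma>0$. There is a distribution $\rho$ satisfying Assumption 1, with uniform design, bounded symmetric noise independent of $X$, and a nonzero $f_\rho\in C^\infty$ vanishing on $[0,\frac14]$, that has the following property. Let $0<\eta\le1$, and let $K(x,x')$ be either $\min(x,x')$ or $\mathrm e^{-|x-x'|/h}$ with any $0<h\le1$.*

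*(i) For every $t\ge1$, the population iteration satisfies*
$$\|\hat f_t-f_\rho\|_\rho^2\ge\tfrac12\|f_\rho\|_\rho^2.\tag{2.2}$$

*(ii) For $m\ge m_0(\delta)$, with confidence at least $1-\delta$, the iterates (2.1) satisfy (2.2) for all $t\le m^{1/5}+1$. The number $m_0(\delta)$ does not depend on $K$ or $\eta$.*

For instance, take this distribution with $T=\lfloor m^{1/5}\rfloor$ and $h=(\log\log m)^{-1/2}$. The Cauchy kernel gives a consistent estimator. The Laplace kernel does not, although its RKHS contains $f_\rho$.

## 3. Discussions and comparison with related work

The closest results concern the same iteration with a large scale. The bound of [10, Theorem 2], for step sizes $\eta t^{-\theta}$, contains the term $T^{3-2\theta}/\sigma^2$. Terms of the same kind appear in [8], in the online analysis [7], and in the recent distributed analysis [15]. These bounds give polynomial rates when $\sigma$ grows polynomially with $m$, but they give no convergence at a fixed scale.

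At a fixed scale, Bai, Christmann and Shi [2] obtain optimal rates for a truncated stochastic gradient method. They confine predictions and outputs to a range on which the loss is strongly convex. Mei, Bai and Montanari [14] prove global convergence for finite-dimensional robust regression under a noise condition that leaves only one well. The statistical theory in [3, 4] concerns a global empirical minimizer and does not say whether gradient descent finds it.

To our knowledge, Theorems 1 and 2 are the first global convergence results for (2.1) that allow spurious wells, and the contrast with Theorem 3 is new. Ruan, Liu and Jordan [18] found that the kernel also affects a different nonconvex problem, feature selection, where the Laplace kernel is the favorable choice.

Our proofs use some classical ideas. Lemma 1 is an inner variation identity of Pohozaev type [17], and Lemma 3 is a uniform convergence bound for gradients of the kind studied in [6]. The invasion of a shallow well by a deeper one is familiar for reaction–diffusion equations [5]. Its failure, called pinning, is known for lattice and nonlocal equations [1, 11]. In those models the energy itself couples neighboring points. Here the risk has no such term, and all coupling comes from the metric in which the gradient is taken.

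Informally, $t$ steps resolve frequencies up to some $\Omega(t)$, and our argument moves an interface between wells by a distance of order $\sum_t1/(t\,\Omega(t))$. Under Assumption 3, $\Omega(t)$ is of order $\log t$ and the series diverges. For the kernels of Theorem 3, $\Omega(t)$ is of order $\sqrt t$ and the series converges.

The results have several limits. The bounds in Theorems 1 and 2 establish consistency, but they are very slow and we do not claim that they are sharp. Theorem 1 does not give exact convergence at a fixed bandwidth. It also excludes the Gaussian kernel, for which $\log q$ is not Lipschitz. Finally, the example in Theorem 3 has wells of similar depth, and part (ii) does not cover longer runs on a finite sample.

## 4. Error estimations and proofs

### 4.1. Error decomposition

For a continuous weight $\chi\ge0$, define the local excess risk
$$\mathcal R_\chi(f)=\int_{\mathcal X}\chi(x)\,w\big(x,f(x)-f_\rho(x)\big)\,dx .$$

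**Definition 2.** A $C^1$ vector field $v$ and a weight $\chi$ form an *admissible pair* if $v\cdot n\le0$ almost everywhere on $\partial\mathcal X$, where $n$ is the outer normal, and
$$\operatorname{div}v-L|v|\ge1-\chi\quad\text{on }\mathcal X .$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $(v,\chi)$ be admissible. Then for every Lipschitz $f$,*
$$\mathcal R(f)\le\mathcal R_\chi(f)-\int\phi'(f(x)-y)\;v\cdot\nabla(f-f_\rho)(x)\,d\rho.\tag{4.1}$$

*Proof.* Put $u=f-f_\rho$ and apply the divergence theorem to the Lipschitz field $w(x,u(x))v(x)$. Since $w\ge0$,
$$0\ge\int_{\mathcal X}\big(w\operatorname{div}v+v\cdot\nabla_xw+\partial_uw\;v\cdot\nabla u\big)dx\ge\int_{\mathcal X}(1-\chi)w\,dx+\int_{\mathcal X}\partial_uw\;v\cdot\nabla u\,dx .$$
Finally, $\partial_uw(x,u(x))=p(x)\,\mathbb E[\phi'(f(x)-Y)\mid X=x]$. ∎

We will concentrate $\chi$ near $x_0$, so that the first term of (4.1) starts small and stays small. The second term is approximately a directional derivative of $\mathcal E$.

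It suffices to bound $\mathcal R$ in Theorems 1 and 2. Indeed, Gronwall's inequality along segments gives $w(x,u)\ge\mathrm e^{-L\operatorname{diam}\mathcal X}w(x_0,u)$. The function $w(x_0,\cdot)$ is continuous, is positive away from $0$, and has a positive limit at $\pm\infty$. Thus $w\ge c_\varepsilon>0$ when $u^2\ge\varepsilon$, and
$$\|\hat f-f_\rho\|_\rho^2\le\varepsilon+4B^2\|p\|_\infty c_\varepsilon^{-1}\mathcal R(f).\tag{4.2}$$
One first fixes $\varepsilon$ in (4.2) and then applies the bound for $\mathcal R$ with a smaller tolerance.

### 4.2. Bounds for the iterates and the sample error

Write $D_t=\|G_t\|_K$.

**Lemma 2.** *We have $\mathcal E_{\mathbf z}(f_{t+1})\le\mathcal E_{\mathbf z}(f_t)-\frac\eta2D_t^2$, and*
$$\eta\sum_{t\ge1}D_t^2\le2\sigma^2,\qquad\|f_{t+1}\|_K\le\eta\sum_{j\le t}D_j\le\sigma\sqrt{2t},\qquad\sum_{t\ge1}\frac{D_t\|f_t\|_K}t\le4\sigma^2.\tag{4.3}$$
*The same holds for the population iteration, with $\mathcal E$ in place of $\mathcal E_{\mathbf z}$.*

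*Proof.* The descent inequality follows from Taylor's formula, since $|\phi''|\le1$, $\|G_t\|_\infty\le D_t$ and $\eta\le1$. Summing it gives the first bound in (4.3), and the Cauchy–Schwarz inequality gives the second. Hardy's inequality [9, Theorem 326] states that
$$\sum_t\Big(\frac1t\sum_{j\le t}D_j\Big)^2\le4\sum_tD_t^2.$$
By Cauchy–Schwarz, the last sum in (4.3) is therefore at most $2\eta\sum_tD_t^2$. ∎

**Lemma 3.** *Let $T\ge1$. With confidence at least $1-\delta$, every $f$ with $\|f\|_K\le\sigma\sqrt{2T}$ satisfies*
$$\max\big\{|\mathcal E_{\mathbf z}(f)-\mathcal E(f)|,\ \|\nabla\mathcal E_{\mathbf z}(f)-\nabla\mathcal E(f)\|_K\big\}\le\Delta_T:=C_\sigma\sqrt{\frac Tm}\log\frac4\delta ,$$
*where $C_\sigma$ depends only on $\sigma$.*

The proof is in the Appendix.

### 4.3. Bounding the total error

Let $\mathcal H_0$ be the linear span of the sections $K_x$. For the kernels of Theorems 1 and 2, its elements are $C^1$. Below, a bound on a $K$-norm includes the assertion that the function lies in $\mathcal H_K$.

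**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\mathcal H_0\subset C^1(\mathcal X)$. Let $\varepsilon,\gamma,A>0$ and $0<h\le1$. Suppose that an admissible pair $(v,\chi)$ and a function $F$ satisfy the following conditions.*

*(a) $\mathcal R_\chi(0)\le\varepsilon$, $\ \sigma\int|F-v\cdot\nabla f_\rho|\,d\rho_X\le\varepsilon$, and $\|F\|_K\le Ah^{-d/2}$.*

*(b) For every $g\in\mathcal H_0$,*
$$\|\chi g\|_K\le A\|g\|_K,\qquad\tfrac12\int\chi g^2\,d\rho_X-\langle g,\chi g\rangle_K\le\gamma\|g\|_K^2 .$$

*(c) If $t\ge2$ and $g=\sum c_iK_{x_i}$ with $\sum|c_i|\le\sigma t$, then*
$$\|v\cdot\nabla g\|_K\le Ah^{-1}(\|g\|_K\log t+1).$$

*Then for $16\le T\le m$, with confidence at least $1-\delta$,*
$$\mathcal R(f_{T+1})\le2\varepsilon+2\sigma^2\gamma+C\Big(\frac1{h\log\log T}+\sqrt{\frac Tm}\Big)\log\frac4\delta ,$$
*where $C$ depends only on $A,\sigma,\eta,d$.*

*Proof.* Since $\mathcal R\le\sigma^2$, we may assume that $T$ is large and $h^{-1}\le\log\log T$. Put $S=\lfloor T^{1/4}\rfloor$. Apply Lemma 3 to both $S$ and $T$, each with $\delta/2$. As $m\ge T$,
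$$\Delta_S\sqrt S\le CT^{-1/4}\log(4/\delta).\tag{4.4}$$

For $t\le S$, Taylor's formula and (b) give
$$\mathcal R_\chi(f_{t+1})-\mathcal R_\chi(f_t)\le-\eta\langle\nabla\mathcal E(f_t),\chi G_t\rangle_K+\frac{\eta^2}2\int\chi G_t^2\,d\rho_X\le\eta\gamma D_t^2+\eta A\Delta_SD_t .$$
By (a) and (4.3), it follows that
$$\mathcal R_\chi(f_t)\le\varepsilon+2\sigma^2\gamma+A\sigma\Delta_S\sqrt{2S},\qquad t\le S.$$

Next, Lemma 1 and (a) give
$$\mathcal R(f_t)\le\mathcal R_\chi(f_t)+\varepsilon+(D_t+\Delta_S)\|v\cdot\nabla f_t-F\|_K .$$
Because $|\phi'|\le\sigma$, condition (c) applies to $f_t$. The last norm is therefore at most $Ah^{-1}\|f_t\|_K\log t+2Ah^{-d}$. By (4.3) and (4.4), the terms containing $\Delta_S$ add up to at most $CT^{-1/4}(\log T)(\log\log T)^d\log(4/\delta)$. Hence, for $2\le t\le S$,
$$\mathcal R(f_t)\le2\varepsilon+2\sigma^2\gamma+\frac{C\log(4/\delta)}{\log\log T}+\frac AhD_t\|f_t\|_K\log t+2A(\log\log T)^dD_t.\tag{4.5}$$

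Average (4.5) over $\log T\le t\le S$ with weights $1/(t\log t)$. For large $T$, the weights sum to at least $\frac12\log\log T$. On this range, (4.3) and Cauchy–Schwarz give
$$\sum_t\frac{D_t\|f_t\|_K\log t}{t\log t}\le4\sigma^2,\qquad\sum_t\frac{D_t}{t\log t}\le\frac C{\sqrt{\log T}} .$$
So some $t\le S$ satisfies
$$\mathcal R(f_t)\le2\varepsilon+2\sigma^2\gamma+\frac{C\log(4/\delta)}{h\log\log T}.$$
Finally, $\mathcal E_{\mathbf z}(f_{T+1})\le\mathcal E_{\mathbf z}(f_t)$ implies $\mathcal R(f_{T+1})\le\mathcal R(f_t)+2\Delta_T$. ∎

### 4.4. Convergence for analytic kernels

**Proof of Theorem 1.** We verify the conditions of Proposition 1 with $v,\chi,F,A$ independent of $h$ and with $\gamma=Ch$.

*The admissible pair.* For $0<\tau\le1$, take an interior point $x_*$ with $|x_*-x_0|\le\tau$. Put $\lambda=L+1$, $r=(\tau^2+|x-x_*|^2)^{1/2}$, and
$$v_0(x)=-A_0(x-x_*)\,r^{-d}\mathrm e^{-\lambda r}.$$
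By convexity, $v_0\cdot n$ is bounded above by a negative constant on $\partial\mathcal X$. Differentiation gives
$$\operatorname{div}v_0-L|v_0|\ge A_0\mathrm e^{-\lambda r}\big[r^{1-d}-(d+\lambda r)\tau^2r^{-d-2}\big].$$
Since $r\le1+\operatorname{diam}\mathcal X$, we can choose $A_0$ and $C_0$, independent of $\tau$, so that the right side is at least $2-\chi_0$, where $\chi_0=C_0\tau^2r^{-d-2}$.

The function $w(x,\cdot)$ has its minimum value $0$ at $u=0$, so $w(x,u)\le\|p\|_\infty u^2/2$. Assumption 2 then gives
$$w(x,-f_\rho(x))\le C|x-x_0|^2.\tag{4.6}$$
As $|x-x_0|\le2r$, we get
$$\mathcal R_{\chi_0}(0)\le C\tau^2\int_{\mathcal X}r^{-d}dx=O\big(\tau^2\log(2/\tau)\big).$$
Fix $\tau$ so that this is at most $\varepsilon/2$. Now approximate $v_0$ and $\sqrt{\chi_0}$ in $C^1(\mathcal X)$ by real trigonometric polynomials $v$ and $P$ of a large period, and put $\chi=P^2$. For close approximations, $(v,\chi)$ is admissible and $\mathcal R_\chi(0)\le\varepsilon$. Write $\chi=\sum_\omega a_\omega\mathrm e^{i\omega\cdot x}$, a finite sum that is nonnegative on all of $\mathbb R^d$.

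*Condition (b).* Let $q_h(\xi)=h^dq(h\xi)$. The map
$$J\psi(x)=\int\mathrm e^{i\xi\cdot x}\psi(\xi)\sqrt{q_h(\xi)}\,d\xi$$
is a contraction from $L^2(\mathbb R^d)$ to the complexification of $\mathcal H_K$. If $g=\sum c_jK_{x_j}$, then $g=J\psi_g$ with $\psi_g=\sqrt{q_h}\sum c_j\mathrm e^{-i\xi\cdot x_j}$. The reproducing property gives $\langle J\psi,g\rangle_K=\langle\psi,\psi_g\rangle_{L^2}$, and in particular $\|g\|_K=\|\psi_g\|_{L^2}$. Moreover,
$$\mathrm e^{i\omega\cdot x}J\psi=J\Big[\sqrt{q_h(\cdot-\omega)/q_h}\;\psi(\cdot-\omega)\Big].$$
For fixed $\omega$, the square root equals $1+O(h)$ uniformly in $\xi$, because $\log q$ is Lipschitz. So multiplication by $\chi$, or by a component of $v$, is bounded on $\mathcal H_K$ uniformly in $h$. Also,
$$\langle\chi g,g\rangle_K\ge\Big\langle\sum_\omega a_\omega\psi_g(\cdot-\omega),\psi_g\Big\rangle_{L^2}-Ch\|g\|_K^2\ge-Ch\|g\|_K^2,$$
where the last step uses Plancherel's theorem and $\chi\ge0$. Plancherel's theorem also gives
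$$\int\chi g^2\,d\rho_X\le C\|q_h\|_\infty\|g\|_K^2\le Ch\|g\|_K^2.$$

*Condition (c).* We have $\partial_jg=J(i\xi_j\psi_g)$ and $|\psi_g|\le\sigma t\sqrt{q_h}$. With $\Omega=4\log t/(c_qh)$,
$$\int|\xi|^2|\psi_g|^2d\xi\le\Omega^2\|g\|_K^2+\frac{\sigma^2t^2}{h^2}\int_{|\xi|>h\Omega}|\xi|^2q(\xi)\,d\xi\le\Omega^2\|g\|_K^2+\frac C{h^2}.\tag{4.7}$$
Together with the multiplier bound for $v$, this proves (c).

*Condition (a).* Approximate $\mathbf 1_{\mathcal X}\,v\cdot\nabla f_\rho$ in $L^2(\mathbb R^d)$ by a real function $F$ whose Fourier transform has compact support. On that support $q_h\ge ch^d$, so $\|F\|_K\le Ch^{-d/2}$.

Proposition 1 and (4.2) complete the proof. ∎

**Proof of Theorem 2.** We use Proposition 1 with $h=1$. Let $\lambda=L+1$. For small $\tau>0$, put
$$\gamma=\frac{2\mathrm e^\lambda}{\log(1/\tau)},\qquad v(x)=-\gamma\mathrm e^{-\lambda x}\log(1+x/\tau),\qquad\chi(x)=\frac{2\gamma}{x+\tau}.$$
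Then $v(0)=0$, $v(1)<0$, and
$$v'-L|v|\ge\gamma\mathrm e^{-\lambda x}\log(1+x/\tau)-\chi/2 .$$
The first term on the right is at least $1$ when $x\ge\sqrt\tau$. When $x<\sqrt\tau$ it is nonnegative, and $\chi/2\ge1$ if $\tau$ is small. So the pair is admissible. By (4.6), $\mathcal R_\chi(0)\le C\gamma$. Fix $\tau$ so that $\gamma$ and $\mathcal R_\chi(0)$ are both at most $\varepsilon$.

Multiplication by a real function $\beta$ is a contraction of $\mathcal H_K$ if and only if $(1-\beta(x)\beta(x'))K(x,x')$ is positive semi-definite [16, Chapter 5]. For $\beta=a/(x+a)$ with $a>0$, and for $\beta=\mathrm e^{-\lambda x}$, these kernels are
$$\frac{xx'\,(K(x,x')+2a)}{(x+a)(x'+a)}\qquad\text{and}\qquad2xx'\int_0^\lambda\mathrm e^{-r(x+x')}dr .$$
Both are positive semi-definite. Hence $\chi$ is a bounded multiplier. So is
$$v(x)/x=-\gamma\mathrm e^{-\lambda x}\int_0^1(\tau+rx)^{-1}dr,$$
since each integrand has multiplier norm at most $1/\tau$.

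The kernel
$$(\chi(x)+\chi(x'))K(x,x')=\frac{4\gamma\,(xx'+\tau K(x,x'))}{(x+\tau)(x'+\tau)}$$
is also positive semi-definite. Thus, for $g=\sum c_jK_{x_j}$,
$$\langle g,\chi g\rangle_K=\sum_{j,l}c_jc_l\,\chi(x_j)K(x_j,x_l)\ge0.$$
Since $g(x)^2\le x\|g\|_K^2$, we also have $\frac12\int\chi g^2d\rho_X\le\gamma\|g\|_K^2$. This proves (b).

For (c), use the Fourier transform of the hyperbolic secant to write
$$K(x,x')=\sqrt{xx'}\operatorname{sech}\big(\tfrac12\log(x/x')\big)=\int_{\mathbb R}x^{\frac12+i\xi}\,(x')^{\frac12-i\xi}\operatorname{sech}(\pi\xi)\,d\xi .$$
Put $\psi(\xi)=\sum c_jx_j^{1/2-i\xi}$. Then $|\psi|\le\sigma t$, and
$$\|g\|_K^2=\int|\psi|^2\operatorname{sech}(\pi\xi)\,d\xi,\qquad\|xg'\|_K^2\le\int(\tfrac14+\xi^2)|\psi|^2\operatorname{sech}(\pi\xi)\,d\xi .$$
Splitting at $|\xi|=2\log t$ as in (4.7) gives $\|xg'\|_K\le C(\|g\|_K\log t+1)$. Since $vg'=(v/x)\cdot xg'$, condition (c) follows.

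Finally, $F$ exists because $\mathcal H_K$ is dense in $L^2(0,1)$. To see this, let $g$ be orthogonal to every section. Then $\int_0^1xg(x)/(x+a)\,dx$ vanishes for $0<a\le1$, and by analyticity for all $a>0$. Expanding at $a=\infty$ shows that all moments of $xg$ vanish, so $g=0$.

Proposition 1 and (4.2) complete the proof. ∎

**Proof of Example 1.** In case (a), $\sigma^2-\mathbb E\phi(u-e)$ is a positive multiple of the density of $e+\sigma Z$ at $u$, and $\nabla_xw=w\nabla\log p$.

In case (b), use $\phi(u)=\sigma^2\mathbb E[1-\cos(uZ/\sigma)]$ and the symmetry of $Q$ to get
$$\Big|\int[\phi(u-e)-\phi(e)]\,dQ(e)\Big|=\sigma^2\Big|\mathbb E\int\cos(eZ/\sigma)\,[1-\cos(uZ/\sigma)]\,dQ(e)\Big|\le\phi(u).$$
Hence $w\ge p(1-2\vartheta)\phi$ and $|\nabla_xw|\le C\phi$. ∎

### 4.5. Pinning for rough kernels

Both kernels of Theorem 3 have an inner product of the form
$$\langle f,g\rangle_K=\alpha\int_0^1f'g'\,dx+\int fg\,d\nu ,$$
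as an integration by parts against $K_x$ shows. For $\min(x,x')$, the space is $\{f\in H^1:f(0)=0\}$, with $\alpha=1$ and $\nu=0$. For the Laplace kernel it is $H^1$, with $\alpha=h/2$ and $\nu=\frac{dx}{2h}+\frac12(\delta_0+\delta_1)$.

The next proposition is deterministic. It shows that a region lying in a well cannot be invaded far unless the risk drops by a definite amount, however many steps are taken.

**Proposition 2.** *There is an absolute constant $\Lambda\ge1$ with the following property. Let $K$ be as above. Let $U\in C^1(\mathbb R)$ satisfy $U(0)=0$ and $U'\ge\frac18$ on $[-\frac12,\frac12]$. Let $f_1=0$ and $f_{s+1}=f_s-\eta G_s$ with $G_s\in\mathcal H_K$. Suppose that for some $\Delta\ge0$, all $1\le s\le T$, and all $\varphi\in\mathcal H_K$ vanishing on $[0,\frac12]$,*
$$\Big|\langle G_s,\varphi\rangle_K-\int_0^1U(f_s)\varphi\,dx\Big|\le\Delta\|\varphi\|_K.\tag{4.8}$$
*Put $M_s=\|G_s\|_K+\Delta$. If*
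$$\eta\sum_{s=1}^T\big(M_s^2+2\Delta\|f_s\|_K\big)\le\frac1{8\Lambda},\tag{4.9}$$
*then $|f_t|\le\frac12$ on $[\frac58,1]$ for all $t\le T+1$.*

*Proof.* In this proof, $C$ denotes absolute constants that do not depend on $\Lambda$. For $s\le0$, set $f_s=G_s=0$ and $M_s=0$. Define a moving boundary
$$a_s=\frac12+\Lambda\eta\sum_{j<s}M_j^2\in\Big[\frac12,\frac58\Big].$$
By Cauchy–Schwarz,
$$\|f_s-f_{s'}\|_K^2\le\eta(s-s')(a_s-a_{s'})/\Lambda,\qquad s'\le s.\tag{4.10}$$

We prove by induction on $t$ that $|f_t|\le\frac12$ on $[a_t,1]$. Assume this for all earlier times. If $a_t=\frac12$, then $f_t=0$. Otherwise, introduce length and time scales
$$\ell_j=2^{-j}\alpha/8,\qquad n_j=4^j\lceil1/(\eta\alpha)\rceil,\qquad j\ge0.$$
They satisfy $\alpha/(64\ell_j^2)\le\eta n_j\le\alpha/(32\ell_j^2)$. Let $k\ge0$ be the smallest index with $a_t-a_{t-n_k}>\ell_k$. Put
$$N(f)=\alpha\int_{a_t}^1(f')^2dx+\int_{[a_t,1]}f^2d\nu\le\|f\|_K^2 .$$

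*Step 1: an interior estimate.* We claim that
$$N(f_s)\le\frac{C\alpha}{\Lambda\ell_k}\qquad\text{for all }s\le t.\tag{4.11}$$
Let $r_s=a_t-a_s$, and let $s^*$ be the last time with $r_s>\ell_k$. Then $\max\{1,t-n_k\}\le s^*<t$. For $1\le s\le s^*$, define
$$\zeta_s(x)=\min\{1,(x-a_s)_+/r_s\},\qquad N_s(f,g)=\alpha\int\zeta_s^2f'g'\,dx+\int\zeta_s^2fg\,d\nu ,$$
and write $N_s(f)=N_s(f,f)$. The cutoffs $\zeta_s$ are nonincreasing in $s$ and equal $1$ on $[a_t,1]$.

Take $\varphi=\zeta_s^2f_s$ and put $\beta=2\sqrt\alpha\,\|\zeta_sf_s\|_{L^2}/r_s$. Since $\varphi'=\zeta_s^2f_s'+2\zeta_s\zeta_s'f_s$ and $|\zeta_s'|\le1/r_s$,
$$|\langle G_s,\varphi\rangle_K-N_s(f_s,G_s)|\le\beta\|G_s\|_K,\qquad\|\varphi\|_K\le\|f_s\|_K+\beta .$$
The induction hypothesis gives $\int U(f_s)\varphi\,dx\ge\frac18\|\zeta_sf_s\|_{L^2}^2$. So (4.8) yields
$$N_s(f_s,G_s)\ge\frac{r_s^2\beta^2}{32\alpha}-\beta M_s-\Delta\|f_s\|_K\ge-\frac{8\alpha M_s^2}{r_s^2}-\Delta\|f_s\|_K .$$
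Expanding the square and using $\Lambda\eta M_s^2=r_s-r_{s+1}$, we obtain
$$N_s(f_{s+1})\le N_s(f_s)+\frac{16\alpha}\Lambda\cdot\frac{r_s-r_{s+1}}{r_s^2}+\eta\big(M_s^2+2\Delta\|f_s\|_K\big).$$

For $s<s^*$ we have $(r_s-r_{s+1})/r_s^2\le1/r_{s+1}-1/r_s$, and for $s=s^*$ this quotient is at most $1/r_{s^*}$. The quotients therefore sum to at most $2/\ell_k$. With (4.9) and $\ell_k\le\alpha$, this proves (4.11) for $s\le s^*+1$.

For $s^*+1<s\le t$, we have $a_s-a_{s^*+1}\le\ell_k$. Then (4.10) gives $\|f_s-f_{s^*+1}\|_K^2\le\eta n_k\ell_k/\Lambda\le\alpha/(\Lambda\ell_k)$. The claim follows.

*Step 2: the case $k=0$.* Here $\alpha/8<a_t-\frac12\le\frac18$, so $K$ is the Laplace kernel. For $x\in[a_t,1]$,
$$f_t(x)^2=f_t(1)^2-2\int_x^1f_tf_t'\le2N(f_t)\le C/\Lambda .$$

*Step 3: the case $k\ge1$.* Fix $x\in[a_t,1]$. For $s,s'<t$ and $j\ge0$, we first show that $g=f_s-f_{s'}$ satisfies
$$|g(x)|\le\sqrt{\ell_jN(g)/\alpha}+C\sqrt\alpha\,\ell_j^{-3/2}(M_s+M_{s'}).\tag{4.12}$$
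Choose a closed interval $I\subset[a_t,1]$ of length $\ell_j$ containing $x$. The first term bounds the oscillation of $g$ on $I$, so we may assume that $g$ has no zero there. By the induction hypothesis, $U(f_s)-U(f_{s'})$ then has constant sign on $I$ and modulus at least $\frac18\min_I|g|$. Let $\varphi$ be the symmetric tent function of height one on $I$. It has integral $\ell_j/2$ and $\|\varphi\|_K^2\le5\alpha/\ell_j$. By (4.8),
$$\frac{\ell_j}{16}\min_I|g|\le\Big|\int\big(U(f_s)-U(f_{s'})\big)\varphi\,dx\Big|\le(M_s+M_{s'})\sqrt{5\alpha/\ell_j}.$$
This also holds for nonpositive times, because $U(0)=0$. Thus (4.12) is proved.

Put $\ell=\ell_{k-1}$. For $0\le j\le k-1$, the minimality of $k$ gives
$$a_t-a_{t-n_j}\le a_t-a_{t-n_{k-1}}\le\ell.$$
So there is a time $t_j\in[t-n_j,t-1]$ with
$$M_{t_j}^2\le\frac\ell{\Lambda\eta n_j}\le\frac{64\,\ell_j^2\,\ell}{\alpha\Lambda}.$$
Apply (4.12) to the times $t_{k-1}$ and $0$ at scale $\ell$. With (4.11), it gives $|f_{t_{k-1}}(x)|\le C\Lambda^{-1/2}$.

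For $0\le j\le k-2$, (4.10) gives $N(f_{t_j}-f_{t_{j+1}})\le\eta n_{j+1}\ell/\Lambda\le\alpha\ell/(\Lambda\ell_j^2)$. Then (4.12) at scale $\ell_j$ gives
$$|f_{t_j}(x)-f_{t_{j+1}}(x)|\le C\Lambda^{-1/2}\sqrt{\ell/\ell_j}.$$
Finally, (4.10) gives $|f_t(x)-f_{t_0}(x)|^2\le\eta n_0\ell/\Lambda\le1/\Lambda$. Summing the geometric series, we get $|f_t(x)|\le C\Lambda^{-1/2}$.

In both cases, a sufficiently large absolute constant $\Lambda$ closes the induction. ∎

**Proof of Theorem 3.** Multiplying $\sigma$ and all outputs by one factor multiplies the iterates by that factor. So we may take $\sigma=1$.

Put $\gamma_0=1/(64\Lambda)$ and $\vartheta=(1-\gamma_0)/3$. Let $e$ be independent of $X$, with
$$\mathbb P(e=b)=\mathbb P(e=-b)=\vartheta,\qquad\mathbb P(e=0)=\vartheta+\gamma_0 .$$
Then $w(x,u)=W(u)$ is even and $W\le1$. As $b\to\infty$, uniformly together with two derivatives,
$$W(u)-(\vartheta+\gamma_0)\phi(u)\to0\ \text{ on }|u|\le b/2,\qquad W(u)-\gamma_0-\vartheta\phi(u-b)\to0\ \text{ on }u\ge b/2 .$$
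Also $\vartheta\phi''>\frac18$ on $[-\frac12,\frac12]$. Fix a large $b$. Then $W$ is strictly convex on $[-\frac12,\frac12]$ and positive outside this interval, so Assumption 1 holds. Moreover, $W$ has a critical point $u_*\ge6$ near $b$ such that
$$W(u_*)\le2\gamma_0,\qquad W''\ge\tfrac18\ \text{ on }[u_*-\tfrac12,u_*+\tfrac12].$$

Let $f_\rho$ be smooth and monotone, equal to $0$ on $[0,\frac12-\gamma_0]$ and to $-u_*$ on $[\frac12,1]$. Then $\mathcal R(0)\le2\gamma_0$. Put $U(u)=W'(u_*+u)$. For $\varphi\in\mathcal H_K$ vanishing on $[0,\frac12]$, we have $\langle\nabla\mathcal E(f),\varphi\rangle_K=\int U(f)\varphi\,dx$.

For the population iteration, (4.8) holds with $\Delta=0$. Lemma 2 and $\mathcal R\ge0$ give
$$\eta\sum_sD_s^2\le2\mathcal R(0)\le\frac1{16\Lambda}.$$
So (4.9) holds for every $T$.

For the iteration (2.1), take $T=\lfloor m^{1/5}\rfloor$. On the event of Lemma 3, (4.8) holds with $\Delta=\Delta_T$, and $\eta\sum_{s\le T}D_s^2\le2\mathcal R(0)+4\Delta$. By (4.3), the left side of (4.9) is at most
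$$\frac1{16\Lambda}+C\big(\Delta T^{3/2}+\Delta^2T\big)\le\frac1{16\Lambda}+Cm^{-1/10}\log^2\frac4\delta .$$
So (4.9) holds for $m\ge m_0(\delta)$.

In both cases, Proposition 2 gives $|\hat f_t|\le|f_t|\le\frac12$ on $[\frac58,1]$. Since $u_*\ge6$,
$$\|\hat f_t-f_\rho\|_\rho^2\ge\tfrac38\big(u_*-\tfrac12\big)^2\ge\tfrac5{16}u_*^2\ge\tfrac12\|f_\rho\|_\rho^2 .\qquad∎$$

## 5. Appendix

We use the following vector contraction inequality.

**Lemma 4** ([13]). *Let $\mathcal S$ be countable. Let $\psi_i:\mathcal S\to\mathbb R$ and $\varphi_i:\mathcal S\to\mathbb R^2$ satisfy $|\psi_i(s)-\psi_i(s')|\le|\varphi_i(s)-\varphi_i(s')|$. Then, for independent Rademacher variables $\epsilon_i,\epsilon_{ij}$,*
$$\mathbb E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,j}\epsilon_{ij}\varphi_i(s)_j .$$

**Proof of Lemma 3.** Put $R=\sigma\sqrt{2T}$. The largest deviation of the gradients is the supremum of the centered empirical mean of $\phi'(f(x)-y)g(x)$ over $\|f\|_K\le R$ and $\|g\|_K\le1$. By separability, countably many pairs $(f,g)$ suffice.

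Lemma 4 applies with $\varphi_i(f,g)=\sqrt2\,(f(x_i),\sigma g(x_i))$. Since $\mathbb E\|\sum_i\epsilon_iK_{x_i}\|_K\le\sqrt m$, symmetrization bounds the expected supremum by $4(R+\sigma)/\sqrt m$. Changing one observation changes the supremum by at most $2\sigma/m$.

For the risks, $\phi$ is $\sigma$-Lipschitz and bounded by $\sigma^2$. Symmetrization and the scalar contraction inequality bound the expected supremum of $|\mathcal E_{\mathbf z}-\mathcal E|$ by $(4\sigma R+\sigma^2)/\sqrt m$. Changing one observation changes this supremum by at most $\sigma^2/m$.

Applying McDiarmid's inequality to each supremum at level $\delta/2$ proves the lemma. ∎
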